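# THE PRICE OF INSTANCE OPTIMALITY IN PARAMETER-FREE SYMMETRIC GRAPH-UNIMODAL BANDITS IS EXACTLY FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how close one policy can come to asymptotic optimality on all bandit instances with symmetric rewards. On a known graph with unimodal centers, let $C(\nu)$ be the infimum of the coefficients of $\log T$ that uniformly efficient policies reach at the instance $\nu$. This number equals the Burnetas–Katehakis bound summed over the neighbors of the optimal arm. We show that no policy attains it everywhere, and that the best possible factor is exactly four on every connected graph with at least two arms. One anytime policy, which needs no moments, has regret at most $(4+o(1))C(\nu)\log T$ on every instance. Conversely, every uniformly efficient policy has a fixed instance with bounded rewards on which its regret exceeds $(4-\varepsilon)C(\nu)\log T$ at all large horizons. The hard reward laws are Riesz products with random frequencies. It follows that every such policy can be improved almost fourfold on one instance, at a bounded additive cost on each other instance. If the rewards are also known to lie in $[0,1]$, no finite factor is possible.

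## 1 INTRODUCTION

Symmetry lets a bandit policy reach logarithmic regret without knowing tail parameters. Anonymous (2026) proves this for graph-unimodal problems. Their policy APR-LOCAL pays $O((\Delta_j+M_j^{1/a_j}\Delta_j^{-1/a_j})\log T)$ for each neighbor $j$ of the optimum, where $\Delta_j$ is the gap and $M_j$ bounds the centered $(1+a_j)$-th moment. Their Section G.5 compares this with a Gaussian lower bound and finds that the ratio can be unbounded. Such a gap could come from the policy, from the benchmark, or from the symmetric model itself. We isolate the last cause. With the best policy and the exact benchmark, what is the smallest ratio that holds on every instance?

For exponential families and for arbitrary rewards in $[0,1]$, the answer is one (Lai & Robbins, 1985; Honda & Takemura, 2010). For symmetric rewards it is four.

The reason is that a symmetric law can be nearly symmetric about other points. A wide law on a lattice of spacing $2\Delta$ is nearly symmetric about the point $\Delta$ above its center. Suppose the optimal center is exactly there. This near-symmetry only produces a tie, which a policy need not exclude. The next near-symmetry lies twice as far away and is almost four times cheaper to exclude. To collect the saving, a policy must be sure that there is no near-symmetry just above the optimal center. We construct laws for which there is none, but which at every horizon look like a density for which there is one.

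The paper establishes the following.

1. One parameter-free policy is within a factor four of $C(\nu)$ on every symmetric instance. Its factor is one when the neighbors of the optimum have densities.
2. No policy has a smaller worst-case factor. The loss occurs at all large horizons on one fixed instance, and one instance serves for any countable collection of policies. A known reward range makes the factor infinite.
3. Any uniformly efficient policy can be tuned to a chosen instance at bounded cost on each other instance. Hence the benchmark is tight, and every such policy can be improved.

## 2 RELATED WORK

**Symmetric and graph-unimodal bandits.** RMM-UCB has parameter-free $O(\log^2T)$ regret under symmetry (Tamás et al., 2025). Anonymous (2026) obtains $O(\log T)$ and confines the growing term to neighbors. Do & Nguyen (2026) obtain $O(\log T)$ with a known horizon when only the optimal arm is symmetric. None of these bounds is within a fixed factor of the instance-wise optimum on the symmetric class. Our policy takes its leader clock and forced leader pulls from OSUB (Combes & Proutiere, 2014). Its analysis through integrable error counts follows the plan of Anonymous (2026).

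**Attainability of information bounds.** The closest work is Ramdas (2026). It shows that one policy attains the bound of Burnetas & Katehakis (1996) throughout a model exactly when a log-optimal two-arm asymptotic e-process exists, and it stresses the difference between tied and strictly better alternatives. Its Appendix C constructs a class with no attaining policy. There the information is $\log2$ on one dense set of laws and $\log4$ on another, and Baire's theorem applies in total variation.

That argument is unavailable for the parameter-free symmetric classes, whose information is continuous in total variation as a function of the inferior arm's law. We obtain non-attainment in a model already in use, determine the exact ratio, and bound the lower limit of the regret. For testing with validity at every sample size, gaps below the usual Kullback–Leibler benchmark are studied by Ram & Ramdas (2026) and Degenne & Serré (2026).

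**Symmetry tests and hidden structure.** Betting on odd functions is the standard sequential test of symmetry (Ramdas et al., 2020), and symmetrization is the associated information projection (Larsson et al., 2025). Compton & Valiant (2025) use random fine structure to show that two-point rates are unattainable in symmetric location estimation, with a hard law that depends on the sample size. Stacking scales to get one law that is hard at many sample sizes is an established idea (Antos & Lugosi, 1998). Our singularity proof is the classical orthogonality argument for Riesz products (Brown & Moran, 1974; Peyrière, 1975).

## 3 SETTING AND REFLECTION INFORMATION

### 3.1 GRAPH-UNIMODAL SYMMETRIC BANDITS

Fix a known connected graph on $K\ge2$ arms, and let $\mathcal N(i)$ be the set of neighbors of $i$. Let $\mathcal D$ be a class of laws on $\mathbb R$, each symmetric about its own center. An instance $\nu=(P_i)\in\mathcal D^K$ has centers $\mu_i$ with a unique maximum $\mu^\star=\mu_{i^\star}$, and each other arm has a neighbor with a larger center. The complete graph gives the unstructured problem. The arms produce independent i.i.d. streams $(X_{i,n})_{n\ge1}$.

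With gaps $\Delta_i=\mu^\star-\mu_i$ and pull counts $N_i(T)$, the regret of a possibly randomized anytime policy $\pi$ is $R_T(\pi,\nu)=\sum_i\Delta_i\mathbb EN_i(T)$. The policy is *uniformly efficient* on $\mathcal D$ if $R_T=o(T^\alpha)$ for every instance and every $\alpha>0$.

We call three classes *parameter-free*:

- all symmetric laws;
- symmetric laws with a finite moment of some order above one, which is the class of Anonymous (2026);
- symmetric laws with bounded support, with no common bound.

For any class $\mathcal D$, define

$$
\kappa_j=\inf\{\mathrm{KL}(P_j,Q):Q\in\mathcal D\text{ has center}>\mu^\star\},\qquad
C(\nu)=\sum_{j\in\mathcal N(i^\star)}\frac{\Delta_j}{\kappa_j}. \tag{1}
$$

Every uniformly efficient policy obeys the classical bound (Burnetas & Katehakis, 1996; Combes & Proutiere, 2014), recalled in Section A.1:

$$
\liminf_{T\to\infty}R_T(\pi,\nu)/\log T\ge C(\nu). \tag{2}
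$$

The *price of instance optimality* is

$$
\Gamma(\mathcal D)=\inf_{\pi}\ \sup_{\nu:\,C(\nu)>0}\ \limsup_{T\to\infty}\frac{R_T(\pi,\nu)}{C(\nu)\log T},
$$

where $\pi$ ranges over policies that are uniformly efficient on $\mathcal D$.

### 3.2 DISTANCE TO A SYMMETRIC ALTERNATIVE

The Jensen–Shannon divergence is $\mathrm{JS}(P,Q)=\frac12\mathrm{KL}(P,\frac{P+Q}2)+\frac12\mathrm{KL}(Q,\frac{P+Q}2)$. It is at most $\log2$, with equality for mutually singular laws. We use two known facts:

$$
\tfrac12\mathrm{TV}^2\le\mathrm{JS}\le\mathrm{TV},\qquad \sqrt{\mathrm{JS}}\text{ is a metric}. \tag{3}
$$

The inequalities follow from Pinsker's inequality and Lin (1991). The metric property is due to Endres & Schindelin (2003) and Österreicher & Vajda (2003).

For $X\sim P$, let $P^\theta$ be the law of $2\theta-X$, and put $J_P(\theta)=\mathrm{JS}(P,P^\theta)$. If $P$ has center $\mu$, then $P^\theta$ is the translate of $P$ by $2(\theta-\mu)$.

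Let $\mathcal B=\{h_1,h_2,\dots\}$ list the odd, continuous, piecewise linear functions $h$ with $\|h\|_\infty<1$ whose graphs have finitely many corners, all at rational points. Each is constant near $-\infty$ and near $+\infty$.

**Lemma 1 (Reflection formula).** *For every law $P$ and every $\theta\in\mathbb R$,*

$$
J_P(\theta)=\min_{Q\text{ symmetric about }\theta}\mathrm{KL}(P,Q)=\sup_{h\in\mathcal B}\mathbb E_P\log\{1+h(X-\theta)\}.
$$

*The minimum is attained at $Q=(P+P^\theta)/2$.*

The parameter-free classes are closed under this symmetrization. On them, $\kappa_j=\inf_{\theta>\mu^\star}J_{P_j}(\theta)$. Allowing the tie gives a second pair of quantities:

$$
\bar\kappa_j=\inf_{\theta\ge\mu^\star}J_{P_j}(\theta),\qquad \bar C(\nu)=\sum_{j\in\mathcal N(i^\star)}\frac{\Delta_j}{\bar\kappa_j}.
$$

**Lemma 2 (Gap doubling).** *Let $j\ne i^\star$, and choose $\sigma_j$ with $P_j([\mu_j-\sigma_j,\mu_j+\sigma_j])\ge1/2$. On a parameter-free class,*

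$$
\frac{\Delta_j^2}{8(\Delta_j+\sigma_j)^2}\le\bar\kappa_j\le\kappa_j\le4\bar\kappa_j. \tag{4}
$$

*If $P_j$ has a density, then $J_{P_j}$ is continuous and $\kappa_j=\bar\kappa_j$.*

Section A proves both lemmas.

## 4 A FOUR-COMPETITIVE GRAPH-LOCAL POLICY

### 4.1 POLICY AND REGRET

After $n$ observations of arm $i$, its score $\hat\mu_{i,n}$ is the unique root $\theta$ of $\sum_{u\le n}\arctan(X_{i,u}-\theta)=0$. Its wealth against the center $\theta$ is

$$
W_{i,n}(\theta)=\sum_{l\ge1}2^{-l}\prod_{u\le n}\{1+h_l(X_{i,u}-\theta)\}.
$$

Put $g(s)=s(1+\log s)^2$.

**REFLECT-LOCAL.** First pull each arm once. In each later round, the leader $i$ is the arm with the largest current score, with ties broken by label. Suppose that $i$ leads for the $s$-th time. Let $j$ be the $s$-th entry of a fixed cyclic list of $\{i\}\cup\mathcal N(i)$ that starts at $i$. Pull $j$ if

$$
\inf_{\theta\ge\hat\mu_{i,N_i}}W_{j,N_j}(\theta)<g(s), \tag{5}
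$$

where $N_i,N_j$ are the current counts. Otherwise pull $i$.

**Theorem 3 (Upper bound).** *On every symmetric graph-unimodal instance, REFLECT-LOCAL satisfies $\limsup_T R_T/\log T\le\bar C(\nu)$. On a parameter-free class, $\bar C(\nu)\le4C(\nu)$, and $\bar C(\nu)=C(\nu)$ when the neighbors of $i^\star$ have densities.*

*Proof sketch.* Ville's inequality keeps a better neighbor eligible in (5) until it overtakes a suboptimal leader. Under the optimal leader, finitely many bets exclude all centers in the compact set $[\mu^\star,\infty]$ at any rate below $\bar\kappa_j$. The full proof is in Section B. □

### 4.2 TUNING TO ONE INSTANCE

A factor larger than one would mean little if (2) were merely loose. The next result rules this out. It is a sequential form of Hodges' superefficiency device.

**Proposition 4 (Tuning).** *Let $\mathcal D$ be any class of symmetric laws, let $\pi$ be uniformly efficient on $\mathcal D$, and fix an instance $\nu$ and $\alpha\in(0,1)$. There is a uniformly efficient policy $\pi'$ with*

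$$
R_T(\pi',\nu)\le\{C(\nu)+\alpha+o(1)\}\log T+\alpha R_T(\pi,\nu), \tag{6}
$$

$$
\sup_T\,\{R_T(\pi',\nu')-R_T(\pi,\nu')\}<\infty\quad\text{for each instance }\nu'\ne\nu. \tag{7}
$$

*Consequently, $C(\nu)$ is the infimum of $\limsup_TR_T(\pi,\nu)/\log T$ over uniformly efficient $\pi$.*

Section C contains the proof.

## 5 SYMMETRY-PRESERVING HARD INSTANCES

### 5.1 LAWS WITH ISOLATED NEAR-SYMMETRIES

Identify the circle $\mathbb T=\mathbb R/\mathbb Z$ with $[-\frac12,\frac12)$. For positive even integers $m_1,m_2,\dots$, define

$$
\phi_m(v)=\cos(2\pi mv)+\cos(2\pi(2m+1)v),\qquad
\beta_k=\frac1{4\sqrt k},\qquad
r_k=\prod_{l\le k}(1+\beta_l\phi_{m_l}).
$$

Each factor lies in $[\frac12,\frac32]$. The degree of $r_k$ is $D_k=\sum_{l\le k}(2m_l+1)$, with $r_0=1$ and $D_0=0$. Call the sequence *lacunary* if $m_k>3D_{k-1}$ for all $k$.

**Lemma 5 (Singular translates).** *For a lacunary sequence, the $r_k$ are probability densities that converge weakly on $\mathbb T$ to an even law $\rho$. This law has no atom at $1/2$ and is singular to its translate by every $s\notin\mathbb Z$.*

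Let $Z$ be integer-valued and symmetric about zero, with largest possible value $L<\infty$. Let $I_n$ be the Jensen–Shannon divergence between the laws of $Z$ and $Z+n$. For $V$ independent of $Z$, write $H$ for the law of $Z+V$ when $V\sim\rho$, and $H_k$ for its law when $V$ has density $r_k$. These laws are symmetric about zero.

The sum $Z+V$ determines both summands, and an integer shift changes only $Z$. Any other shift of $H$ is singular to $H$, as one sees by reducing modulo one. Hence, for $\theta>0$,

$$
J_{H_k}(\tfrac12)=I_1,\qquad
J_H(\theta)=\begin{cases}I_{2\theta},&2\theta\in\mathbb Z,\\ \log2,&\text{otherwise.}\end{cases} \tag{8}
$$

Each $J_{H_k}$ is continuous at $1/2$, whereas $J_H$ jumps to $\log 2$ immediately above $1/2$. Random frequencies hide this difference.

**Lemma 6 (Hidden frequency).** *Fix $m_1,\dots,m_{k-1}$ and draw $m_k$ uniformly from a finite set $\mathcal F$ of positive even integers. For every $n\ge1$,*

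$$
\big\|\mathbb E[r_k^{\otimes n}]-r_{k-1}^{\otimes n}\big\|_{L^1(\mathbb T^n)}\le2^{kn}|\mathcal F|^{-1/2}.
$$

### 5.2 A LOWER BOUND AT ALL LARGE HORIZONS

Choose any vertex as $i^\star$, and let $d$ be its degree. For a law $P$ with center zero, define the instance $\nu[P]$ as follows. Arm $i^\star$ pays $1/2$ deterministically, its $d$ neighbors have law $P$, and every other arm pays minus its graph distance to $i^\star$. Put $\mathcal I=[-L-K,\,L+\frac74]$.

**Theorem 7 (Hard instance).** *Let $\pi_1,\pi_2,\dots$ be uniformly efficient on the symmetric laws supported in $\mathcal I$. There is a lacunary sequence such that, for every $l$,*

$$
\liminf_{T\to\infty}\frac{R_T(\pi_l,\nu[H])}{\log T}\ge\frac d{2I_1}.
$$

*Proof sketch.* The density $H_k$ has a strictly better symmetric alternative at divergence about $I_1$. Uniform efficiency forces the policy to guard against it from some time $T_k$ on. Because $\beta_k\to0$, the same alternative is nearly as close to $H_{k+1}$. The later frequencies are drawn from sets so large that the policy treats $H$ like $H_{k+1}$ until time $T_{k+1}$. Because $\sum_k\beta_k^2=\infty$, these small steps still produce a singular limit. Section D gives the complete argument. □

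### 5.3 THE EXACT PRICE

**Theorem 8 (Main result).** *Fix any connected graph with at least two vertices.*

*(a) Each parameter-free class has $\Gamma(\mathcal D)=4$, and REFLECT-LOCAL attains this value. For every $\varepsilon>0$ and every countable collection of uniformly efficient policies, there is one instance $\nu$ with bounded rewards on which all of them satisfy*

$$
\liminf_{T\to\infty}R_T(\pi,\nu)/\log T\ge(4-\varepsilon)\,C(\nu)>0. \tag{9}
$$

*(b) The class of symmetric laws on $[0,1]$ has $\Gamma(\mathcal D)=\infty$. On it, (9) holds with any prescribed positive constant in place of $4-\varepsilon$.*

In (9) we take $\varepsilon<4$. Sections D.4 and D.5 derive the theorem from Theorems 3 and 7. Thus a known range alone has price one, symmetry alone has price four, and the two together have infinite price. Knowing the range lowers the benchmark in a way that no single policy can follow.

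**Corollary 9 (Every policy can be improved).** *On a parameter-free class, let $\pi$ be uniformly efficient and let $\varepsilon>0$. There are a uniformly efficient policy $\pi'$ and an instance $\nu$ such that*

$$
\limsup_{T\to\infty}\frac{R_T(\pi',\nu)}{R_T(\pi,\nu)}\le\frac14+\varepsilon,
$$

*while $R_T(\pi',\nu')\le R_T(\pi,\nu')+O_{\nu'}(1)$ for every $\nu'\neq\nu$.*

*Proof.* Take $\nu$ from (9) with a small $\varepsilon'$, and apply Proposition 4. By (6), the limit superior is at most $\frac{C(\nu)+\alpha}{(4-\varepsilon')C(\nu)}+\alpha$. Now take $\alpha$ small. □

Table 1 compares the guarantees. Under the moment condition of Anonymous (2026), Markov's inequality allows $\sigma_j=(2M_j)^{1/(1+a_j)}$. Our coefficient is then $O(\Delta_j+M_j^{2/(1+a_j)}/\Delta_j)$, which has the moment and gap powers of their Gaussian lower bound for every $a_j$.

**Table 1.** Coefficients of $\log T$ under symmetric rewards.

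| Result | Arms charged | Coefficient per arm |
|---|---|---|
| VT-UCB (Do & Nguyen, 2026) | all suboptimal | $O(\Delta_j+M_j^{1/a_j}\Delta_j^{-1/a_j})$ |
| APR-LOCAL (Anonymous, 2026) | neighbors | $O(\Delta_j+M_j^{1/a_j}\Delta_j^{-1/a_j})$ |
| REFLECT-LOCAL | neighbors | at most $\min\{4\Delta_j/\kappa_j,\ 8(\Delta_j+\sigma_j)^2/\Delta_j\}$ |
| Infimum over policies, at each instance | neighbors | $\Delta_j/\kappa_j$ |
| Any one policy, at some instance | neighbors | at least $(4-\varepsilon)\Delta_j/\kappa_j$ on average |

## 6 CONCLUSION

Parameter-free symmetric bandits have an exact optimal coefficient at each instance, but no policy attains all of these coefficients. The best uniform factor is four, whatever the graph. The hard laws are singular, and their lattice spacing is exactly twice the gap. By Theorem 3, laws with densities cannot force such a loss on the parameter-free classes. The results are asymptotic, and we make no claim about the computational cost of REFLECT-LOCAL. We have not determined the price when a moment bound is known.

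## REFERENCES

Anonymous. Constant-rank confidence amplification for parameter-free heavy-tailed graph-unimodal bandits. Submission to ICLR 2027, 2026.

A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 30:31–56, 1998.

G. Brown and W. Moran. On orthogonality of Riesz products. *Proc. Cambridge Philos. Soc.*, 76:173–181, 1974.

A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 17:122–142, 1996.

R. Combes and A. Proutiere. Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*, 2014.

S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

T. N. Do and H. D. Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.

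D. M. Endres and J. E. Schindelin. A new metric for probability distributions. *IEEE Trans. Inform. Theory*, 49:1858–1860, 2003.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.*, 44:377–399, 2019.

J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6:4–22, 1985.

M. Larsson, A. Ramdas, and J. Ruf. The numeraire e-variable and reverse information projection. *Ann. Statist.*, 53, 2025.

J. Lin. Divergence measures based on the Shannon entropy. *IEEE Trans. Inform. Theory*, 37:145–151, 1991.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18:1269–1283, 1990.

F. Österreicher and I. Vajda. A new class of metric divergences on probability spaces and its applicability in statistics. *Ann. Inst. Statist. Math.*, 55:639–653, 2003.

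J. Peyrière. Étude de quelques propriétés des produits de Riesz. *Ann. Inst. Fourier*, 25(2):127–169, 1975.

A. Ram and A. Ramdas. The optimal betting wealth growth rate. arXiv:2604.25280, 2026.

A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.

A. Ramdas, J. Ruf, M. Larsson, and W. Koolen. Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167, 2020.

A. Tamás, S. Szentpéteri, and B. Csáji. Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. *AISTATS*, 2025.

## A COMPLETE INFORMATION PROOFS

### A.1 CHANGE OF MEASURE

Let arm $j$ be optimal in $\nu'=(P_i')$, and put $q_T=\mathbb P_{\nu'}\{N_j(T)<T/2\}$. For every instance $\nu$, the chain rule and binary data processing give (Garivier et al., 2019)

$$
\sum_i\mathbb E_\nu N_i(T)\,\mathrm{KL}(P_i,P_i')\ge\mathbb P_\nu\{N_j(T)<T/2\}\log\frac1{q_T}-\log2. \tag{10}
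$$

Under uniform efficiency, Markov's inequality gives $q_T=o(T^{\alpha-1})$ for every $\alpha>0$.

Now replace the law of a neighbor $j$ of $i^\star$ by a law $Q\in\mathcal D$ with center above $\mu^\star$. The result is an instance: $j$ is a better neighbor of $i^\star$, and every other suboptimal arm keeps its better neighbor. The probability in (10) tends to one, so $\liminf_T\mathbb E_\nu N_j(T)/\log T\ge1/\mathrm{KL}(P_j,Q)$. This yields (2).

### A.2 PROOF OF LEMMA 1

Let $S=(P+P^\theta)/2$. Reflection about $\theta$ fixes $S$ and exchanges $P$ with $P^\theta$. Thus $J_P(\theta)=\mathrm{KL}(P,S)$, and $(dP/dS)(x)=1+h^*(x-\theta)$ for an odd measurable $h^*$ with values in $[-1,1]$.

If $Q$ is symmetric about $\theta$ and $h\in\mathcal B$, then $\mathbb E_Q\{1+h(X-\theta)\}=1$. The Donsker–Varadhan inequality gives $\mathbb E_P\log\{1+h(X-\theta)\}\le\mathrm{KL}(P,Q)$. It remains to show that the supremum over $\mathcal B$ is at least $\mathrm{KL}(P,S)$.

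For rational $b\in(0,1)$, concavity gives $\log(1+bh^*)\ge b\log(1+h^*)$. Approximate $bh^*$ by compactly supported piecewise linear functions with rational corners, in $L^1$ of the centered version of $S$. Clipping to $[-b,b]$ and taking the odd part do not increase the error, and they produce members of $\mathcal B$. Since $P\le2S$ and $\log(1+\cdot)$ is Lipschitz on $[-b,b]$, the supremum is at least $b\,\mathrm{KL}(P,S)$. Let $b\uparrow1$. □

### A.3 PROOF OF LEMMA 2

Drop the index $j$, and write $P+s$ for the translate of $P$ by $s$.

*Step 1: positivity.* For $s\ge2\Delta$, at most $1+\sigma/\Delta$ intervals of the form $(y-s,y]$ cover $[\mu-\sigma,\mu+\sigma]$. One of them has $P$-mass at least $\Delta/\{2(\Delta+\sigma)\}$. This mass is the difference at $y$ between the distribution functions of $P$ and $P+s$, so it is at most their total variation distance. Now (3) gives the first inequality in (4).

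*Step 2: doubling.* We have $\bar\kappa=\min\{\kappa,J_P(\mu^\star)\}$. The triangle inequality through $P+2\Delta$ and translation invariance give

$$
\kappa\le J_P(\mu^\star+\Delta)=\mathrm{JS}(P,P+4\Delta)\le4\,\mathrm{JS}(P,P+2\Delta)=4J_P(\mu^\star).
$$

Hence $\kappa\le4\bar\kappa$.

*Step 3: densities.* By (3), $|\sqrt{J_P(\theta)}-\sqrt{J_P(\theta')}|^2\le\mathrm{TV}(P^\theta,P^{\theta'})$. Translation is continuous in $L^1(\mathbb R)$, so $J_P$ is continuous when $P$ has a density. □

## B COMPLETE REGRET PROOF

*Proof of Theorem 3.* We use the convention $\sup\varnothing=0$.

*Step 1: two integrable error counts.* For $\eta>0$, define

$$
A_i(\eta)=\sup\{n:|\hat\mu_{i,n}-\mu_i|\ge\eta\},\qquad
Y_i=\#\{s\ge1:g(s)\le\sup_nW_{i,n}(\mu_i)\}.
$$

The function $\theta\mapsto\mathbb E\arctan(X_{i,1}-\theta)$ is strictly decreasing and vanishes at $\mu_i$. Hoeffding's inequality at $\theta=\mu_i\pm\eta$ shows that $\mathbb P\{|\hat\mu_{i,n}-\mu_i|\ge\eta\}$ decays exponentially in $n$. Hence $\mathbb EA_i(\eta)<\infty$.

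By symmetry, $W_{i,n}(\mu_i)$ is a nonnegative martingale starting at one. Ville's inequality gives $\mathbb EY_i\le\sum_s1/g(s)<\infty$. Since $g$ is increasing, $\sup_nW_{i,n}(\mu_i)<g(s)$ for all $s>Y_i$.

*Step 2: growth uniformly in the center.* Fix $j\in\mathcal N(i^\star)$ and $0<c<\bar\kappa_j$. For each $x$ and each $h\in\mathcal B$, the map $\theta\mapsto h(x-\theta)$ extends continuously to $\theta=+\infty$.

For every $\theta\in[\mu^\star,\infty]$, some $h\in\mathcal B$ has $\mathbb E\log\{1+h(X_{j,1}-\theta)\}>c$. For finite $\theta$ this is Lemma 1. For $\theta=\infty$, take $h(-\infty)$ close to one and use $c<\log2$. By bounded convergence, $\theta$ has an open neighborhood $O$ for which the bounded function

$$
\xi(x)=\inf_{\theta'\in O}\log\{1+h(x-\theta')\}
$$

still has mean above $c$.

Finitely many such neighborhoods cover $[\mu^\star,\infty]$, and their union contains $[\mu^\star-\eta_j,\infty]$ for some $\eta_j>0$. Let $\xi_1,\dots,\xi_p$ be the corresponding functions, and let $w>0$ be the smallest mixture weight among the corresponding bets. Then

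$$
\inf_{\theta\ge\mu^\star-\eta_j}W_{j,n}(\theta)\ge w\min_{q\le p}\exp\Big\{\sum_{u\le n}\xi_q(X_{j,u})\Big\}.
$$

Let $B_j$ be the last $n$ at which the left side is below $e^{cn}$. Hoeffding's inequality for the $p$ sums gives $\mathbb EB_j<\infty$.

*Step 3: ascent.* Every cyclic list has length at most $K$. Thus $N_i\ge s/K$ just before the decision at the $s$-th occurrence of leader $i$.

Let $i\ne i^\star$, let $b$ be a better neighbor, and put $\eta=(\mu_b-\mu_i)/2$ and $s_0=KA_i(\eta)+Y_b$. At any occurrence $s>s_0$, the score of $i$ is below $\mu_i+\eta<\mu_b$. The infimum in (5) for arm $b$ is then at most $W_{b,N_b}(\mu_b)<g(s)$. So $b$ is pulled at least once in any $K$ consecutive such occurrences.

After $KA_b(\eta)$ of them, $N_b>A_b(\eta)$. From then on the score of $b$ exceeds $\mu_b-\eta=\mu_i+\eta$, and $i$ cannot lead again. The total number $\ell_i$ of rounds led by $i$ therefore satisfies

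$$
\ell_i\le K\{A_i(\eta)+A_b(\eta)\}+Y_b,\qquad\mathbb E\ell_i<\infty.
$$

*Step 4: pulls under the optimal leader.* Suppose that a neighbor $j$ with current count $n$ is pulled at occurrence $s$ of leader $i^\star$, where $KA_{i^\star}(\eta_j)<s\le T$. The leader's score exceeds $\mu^\star-\eta_j$. By (5) and Step 2, either $n\le B_j$ or $e^{cn}<g(T)$. Each count $n\ge1$ is used at most once, so

$$
N_j(T)\le1+\sum_{i\ne i^\star}\ell_i+KA_{i^\star}(\eta_j)+B_j+\frac{\log g(T)}c.
$$

Every other suboptimal arm is pulled at most $1+\sum_{i\ne i^\star}\ell_i$ times. Take expectations, divide by $\log T$, let $T\to\infty$, and then let $c\uparrow\bar\kappa_j$. This gives the bound $\bar C(\nu)$. The remaining claims follow from Lemma 2. □

## C COMPLETE TUNING PROOF

*Proof of Proposition 4.*

*Step 1: the policy.* Lemmas 1 and 2 give $\kappa_j\ge\bar\kappa_j>0$ for any $\mathcal D$. For $j\in\mathcal N(i^\star)$, choose finite $c_j\in(0,\kappa_j)$ with $\sum_j\Delta_j/c_j\le C(\nu)+\alpha$. Fix a deterministic schedule of pulls whose counts satisfy

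- $n_j(t)\sim(\log t)/c_j$ for the neighbors of $i^\star$;
- $n_i(t)\sim\sqrt{\log t}$ for the other suboptimal arms;
- $n_{i^\star}(t)\sim t$.

Let $F_i$ be the distribution function of $P_i$, let $\hat F_{i,n}$ be the empirical one, and put $e_n=\sqrt{\log(4Kn^2/\alpha)/(2n)}$. The policy $\pi'$ follows the schedule until the first round $\tau$ at which some arm $i$, with $n\ge1$ observations, has $\|\hat F_{i,n}-F_i\|_\infty>e_n$. It then discards its data and runs $\pi$ from the beginning.

On any instance, let $\mathrm{reg}(t)$ be the regret of the schedule through round $t$. Since regret is nondecreasing in the horizon,

$$
R_T(\pi')\le\mathbb E\,\mathrm{reg}(\tau\wedge T)+\mathbb P(\tau<\infty)R_T(\pi). \tag{11}
$$

*Step 2: the target instance.* Under $\nu$, the inequality $\mathbb P\{\|\hat F_{i,n}-F_i\|_\infty>x\}\le2e^{-2nx^2}$ (Massart, 1990) gives $\mathbb P(\tau<\infty)\le\sum_n\alpha/(2n^2)<\alpha$. With (11), this proves (6).

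*Step 3: detecting a different law.* Fix $\nu'=(P_i')$, an arm $i$, and $c<\mathrm{KL}(P_i,P_i')$. By the Donsker–Varadhan formula and approximation in $L^1(P_i+P_i')$, there is a step function $f$ with finitely many steps such that $\int f\,dP_i-\log\int e^f\,dP_i'>c$.

On the event $\|\hat F_{i,n}-F_i\|_\infty\le e_n$, the empirical mean of $f$ is at least $\int f\,dP_i-O(e_n)$. Chernoff's bound gives

$$
\mathbb P_{\nu'}(\tau>t)\le e^{-c\,n_i(t)}\quad\text{for all large }t. \tag{12}
$$

*Step 4: the other instances.* Let $\nu'\ne\nu$. At least one of three cases applies.

- If $P'_{i^\star}\ne P_{i^\star}$, then (12) decays exponentially in $t$, so $\mathbb E\tau<\infty$.
- If $P'_{i^\star}=P_{i^\star}$ and $i^\star$ is not optimal in $\nu'$, unimodality gives a neighbor $j$ whose center in $\nu'$ exceeds $\mu^\star$. Then $\mathrm{KL}(P_j,P_j')\ge\kappa_j>c_j$. Taking $c>c_j$ makes (12) summable in $t$, so again $\mathbb E\tau<\infty$.
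- If $i^\star$ is optimal in $\nu'$, then $\mathrm{reg}(t)=O(1+\log t)$. Some arm has changed, so (12) gives $\mathbb P_{\nu'}(\tau>t)\le e^{-c'\sqrt{\log t}}$ for some $c'>0$ and all large $t$. Hence $\mathbb E\log\tau<\infty$.

In each case $\mathbb E\,\mathrm{reg}(\tau)<\infty$, and (11) gives (7). Together, (6) and (7) make $\pi'$ uniformly efficient.

For the last claim, take $\pi$ to be REFLECT-LOCAL, whose regret is $O(\log T)$. Let $\alpha\downarrow0$ in (6) and compare with (2). □

## D COMPLETE LOWER-BOUND PROOFS

### D.1 PROOF OF LEMMA 5

*Step 1: the limit.* Every frequency of $r_k-r_{k-1}=\beta_kr_{k-1}\phi_{m_k}$ has modulus at least $m_k-D_{k-1}>2D_{k-1}$. Hence each $r_k$ has integral one, and each Fourier coefficient is eventually constant in $k$. The even densities $r_k$ therefore converge weakly to an even law $\rho$. Moreover, $\int f\,d\rho=\int fr_k$ for every trigonometric polynomial $f$ of degree at most $2D_k$.

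*Step 2: means and correlations.* Fix $s\in\mathbb R$. The function $v\mapsto\phi_{m_k}(v+s)\{1+\beta_k\phi_{m_k}(v)\}$ has constant term $\beta_k\phi_{m_k}(s)/2$, and its other frequencies have modulus at least $m_k$. If $w$ is a trigonometric polynomial of degree at most $D_{k-1}$, then $wr_{k-1}$ has degree below $m_k$. Therefore

$$
\int w(v)\,\phi_{m_k}(v+s)\,\rho(dv)=\tfrac12\beta_k\phi_{m_k}(s)\int w\,d\rho.
$$

Take $w=1$, and then $w=\phi_{m_l}(\cdot+s)$ with $l<k$. For $V\sim\rho$, this shows that the variables $\phi_{m_k}(V+s)$ are uncorrelated and have means $\beta_k\phi_{m_k}(s)/2$.

*Step 3: a separating statistic.* Put $\Sigma_n=\sum_{k\le n}\beta_k^2$, which tends to infinity, and define $S_n=\Sigma_n^{-1}\sum_{k\le n}\beta_k\phi_{m_k}$. By Step 2, $\operatorname{Var}S_n(V+s)\le4/\Sigma_n$ for every $s$. Since $\phi_m(0)=2$, we have $S_n(V)\to1$ in probability.

For $s\notin\mathbb Z$ and every $m$,

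$$
\tfrac12\phi_m(s)\le\lambda(s):=\max_y\tfrac12\{\cos y+\cos(2y+2\pi s)\}<1,
$$

because the two cosines cannot both equal one. So $\mathbb ES_n(V+s)\le\lambda(s)$. The set $\{S_n>(1+\lambda(s))/2\}$ has probability tending to one under $\rho$ and to zero under its translate. The two laws are thus mutually singular.

Finally, $\phi_m(1/2)=0$ for even $m$, so $S_n(1/2)=0$ for all $n$. As $S_n(V)\to1$ in probability, $\rho$ has no atom at $1/2$. □

### D.2 PROOF OF LEMMA 6

Let $\Pi_m(v_1,\dots,v_n)=\prod_{u\le n}\{1+\beta_k\phi_m(v_u)\}-1$. Its frequencies are nonzero vectors with entries in $\{0,\pm m,\pm(2m+1)\}$. For distinct positive even $m$, the sets $\{m,2m+1\}$ are disjoint, so the functions $\Pi_m$ are orthogonal in $L^2(\mathbb T^n)$.

Since $|\Pi_m|\le2^n$, their average over $\mathcal F$ has $L^2$ norm, and hence $L^1$ norm, at most $2^n|\mathcal F|^{-1/2}$. The difference in the lemma is this average multiplied by $r_{k-1}^{\otimes n}$, which is at most $2^{(k-1)n}$. □

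### D.3 PROOF OF THEOREM 7

*Step 1: choose the scales.* We define deterministic finite sets $\mathcal F_k$ of positive even integers and times $T_1<T_2<\cdots$. Start with $\mathcal F_1=\{2\}$.

Suppose that $\mathcal F_1,\dots,\mathcal F_k$ have been chosen, and consider any $(m_1,\dots,m_k)$ in their product. The law $H_k$ has a density. By Lemma 2 and (8), we can fix $\theta_k\in(\frac12,\frac58]$, depending on $(m_1,\dots,m_k)$, with

$$
J_{H_k}(\theta_k)\le I_1+\beta_{k+1}.
$$

Let $Q_k=(H_k+H_k^{\theta_k})/2$. For $j\in\mathcal N(i^\star)$, let $\nu_{k,j}$ be $\nu[H_k]$ with the law of arm $j$ replaced by $Q_k$. This is an instance supported in $\mathcal I$, and its optimal arm is $j$.

There are finitely many such instances. By uniform efficiency, we can choose $T_k$, larger than all earlier times, so that on all of them, and for each of $\pi_1,\dots,\pi_k$,

$$
\mathbb P_{\nu_{k,j}}\{N_j(T)<T/2\}\le T^{-1+1/k}\qquad\text{for all }T\ge T_k. \tag{13}
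$$

Next choose $\mathcal F_{k+1}$ so that its elements exceed every possible value of $3D_k$, and so that

$$
2^{2(k+1)dT_k}\,|\mathcal F_{k+1}|^{-1/2}\le2^{-k-1}T_k^{-3}. \tag{14}
$$

Having defined all the sets, draw the $m_k$ independently and uniformly from the $\mathcal F_k$. Every outcome is lacunary. Let $\mathcal G_k=\sigma(m_1,\dots,m_k)$.

Fix one policy $\pi_l$, and write $u_T(P)=\sum_{j\in\mathcal N(i^\star)}\mathbb E_{\nu[P]}N_j(T)$ for its expected number of neighbor pulls.

*Step 2: the stage-$k$ alternative constrains stage $k+1$.* Fix any outcome, $k\ge l$, and $T\ge T_k$. Write $\beta=\beta_{k+1}$. The density ratio $dH_{k+1}/dH_k=1+\beta\phi_{m_{k+1}}$ is within $2\beta$ of one, so $\mathrm{KL}(H_{k+1},H_k)\le2\beta$.

The function $\psi=\log(dH_k/dQ_k)$ is at most $\log2$, and its $H_k$-mean is $J_{H_k}(\theta_k)\ge0$. Hence $\int|\psi|\,dH_k\le2\log2$, and

$$
\mathrm{KL}(H_{k+1},Q_k)=\mathrm{KL}(H_{k+1},H_k)+\int\psi\,dH_{k+1}
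\le2\beta+(I_1+\beta)+4\beta\log2\le I_1+6\beta.
$$

Apply (10) with $\nu=\nu[H_{k+1}]$ and $\nu'=\nu_{k,j}$. These instances differ only on the neighbors of $i^\star$. Put $u=u_T(H_{k+1})$. Markov's inequality gives $\mathbb P_\nu\{N_j(T)<T/2\}\ge1-2u/T$. Using (13), we obtain

$$
I_1\,\mathbb E_\nu N_j(T)+6\beta u\ge\Big(1-\frac1k\Big)\log T-\frac{2u\log T}T-\log2.
$$

Summing over the $d$ neighbors gives

$$
u_T(H_{k+1})\ge\frac{d\,\{(1-1/k)\log T-\log2\}}{I_1+6d\beta_{k+1}+2d(\log T)/T}\qquad(T\ge T_k). \tag{15}
$$

*Step 3: later stages are invisible on average.* Let $n\le2dT_k$, and let $f$ be continuous on $\mathbb T^n$ with $|f|\le1$. For $k'\ge k$, Lemma 6 and (14) give

$$
\Big|\mathbb E\Big[\int f\,r_{k'+1}^{\otimes n}\,\Big|\,\mathcal G_{k'}\Big]-\int f\,r_{k'}^{\otimes n}\Big|\le2^{-k'-1}T_k^{-3}.
$$

Condition on $\mathcal G_k$ and sum over $k'\ge k$. Weak convergence and bounded convergence yield

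$$
\Big|\mathbb E\Big[\int f\,d\rho^{\otimes n}\,\Big|\,\mathcal G_k\Big]-\int f\,r_k^{\otimes n}\Big|\le2^{-k}T_k^{-3}. \tag{16}
$$

On each of the finitely many atoms of $\mathcal G_k$, this compares two Borel measures on $\mathbb T^n$. Continuous functions determine the variation norm of their difference. So (16) holds on each atom for all Borel $f$ with $|f|\le1$.

*Step 4: later stages are invisible almost surely.* Fix $T\le T_k$. Write each of the first $T$ rewards of each neighbor as $Z+V$. Let $\Phi:\mathbb T^{dT}\to[0,T]$ be the expected number of neighbor pulls by time $T$, given the $dT$ values of $V$. The expectation is over the integer parts and the policy's randomness. The function $\Phi$ is Borel and does not depend on the frequencies, and

$$
u_T(H)=\int\Phi\,d\rho^{\otimes dT},\qquad u_T(H_k)=\int\Phi\,r_k^{\otimes dT}.
$$

On each atom of $\mathcal G_k$, apply (16) with $n=2dT$ and

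$$
f(v,v')=T^{-2}\{\Phi(v)-u_T(H_k)\}\{\Phi(v')-u_T(H_k)\}.
$$

This $f$ has integral zero under $r_k^{\otimes n}$. Hence

$$
\mathbb E\{u_T(H)-u_T(H_k)\}^2\le T^2\,2^{-k}T_k^{-3}\le2^{-k}/T_k.
$$

By Markov's inequality and a union bound, the probability that $|u_T(H)-u_T(H_k)|>1$ for some $T\le T_k$ is at most $2^{-k}$. By the Borel–Cantelli lemma, almost surely, for all large $k$,

$$
\max_{T\le T_k}|u_T(H)-u_T(H_k)|\le1. \tag{17}
$$

*Step 5: completion.* There are countably many policies, so we can fix an outcome on which (17) eventually holds for each of them. Given a large $T$, choose $k$ with $T_k\le T<T_{k+1}$. Then (17) at stage $k+1$ gives $u_T(H)\ge u_T(H_{k+1})-1$. Since $k\to\infty$ with $T$, (15) gives $\liminf_Tu_T(H)/\log T\ge d/I_1$. Each neighbor has gap $1/2$, which proves the theorem. □

### D.4 PROOF OF THEOREM 8(a)

Theorem 3 gives $\Gamma(\mathcal D)\le4$. For the converse, (8) shows that every neighbor in $\nu[H]$ has $\kappa_j=\inf_{n\ge2}I_n$. Theorem 7 therefore gives (9) with the factor $\inf_{n\ge2}I_n/I_1$. It remains to choose $Z$.

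First allow unbounded support. For $\omega\in(0,1)$, let

$$
p(z)=\mathbb P(Z=z)=\omega\Big(\frac{1-\omega}{1+\omega}\Big)^{|z|},\qquad z\in\mathbb Z.
$$

The ratio $2p(z)/\{p(z)+p(z-1)\}$ equals $1+\omega$ for $z\le0$ and $1-\omega$ for $z\ge1$. Also $\mathbb P(Z\le0)=(1+\omega)/2$. Hence

$$
I_1=\frac{1+\omega}2\log(1+\omega)+\frac{1-\omega}2\log(1-\omega)=\frac{\omega^2}2+O(\omega^4).
$$

For $n\ge2$,

$$
\mathbb P(Z\le1)-\mathbb P(Z+n\le1)\ge p(0)+p(1)=\frac{2\omega}{1+\omega}.
$$

By (3), $I_n\ge2\omega^2/(1+\omega)^2$. Thus $\inf_{n\ge2}I_n/I_1>4-\varepsilon$ for small $\omega$.

Now condition $Z$ on $|Z|\le L$. By (3), this changes each $\sqrt{I_n}$ by at most $2\sqrt{\mathbb P(|Z|>L)}$, uniformly in $n$. The strict inequality therefore persists for large $L$. □

### D.5 PROOF OF THEOREM 8(b)

By Section D.4, there are finitely supported $Z$ with $I_1$ arbitrarily small. Fix one. An increasing affine map takes $[0,1]$ to the corresponding interval $\mathcal I$, and it preserves uniform efficiency and the ratio $R_T/C(\nu)$. We may therefore take $\mathcal D$ to be the symmetric laws supported in $\mathcal I$.

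Let $Q\in\mathcal D$ have center $\theta>1/2$.

- If $\theta\ge1$, symmetry and the upper endpoint $L+\frac74$ force $Q$ to be supported in $[-L+\frac14,\infty)$. But $H((-\infty,-L])\ge\frac12\mathbb P(Z=-L)>0$, so $\mathrm{KL}(H,Q)=\infty$.
- If $\frac12<\theta<1$, Lemma 1 and (8) give $\mathrm{KL}(H,Q)\ge\log2$. Equality holds for $Q=(H+H^{5/8})/2$, which belongs to $\mathcal D$.

Hence $C(\nu[H])=d/(2\log2)$. Theorem 7 gives (9) with the factor $(\log2)/I_1$, which is arbitrarily large. □
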